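# The Memory Needed for Bounded Componentwise Hölder Tubes in Single-Output Contracting Plants

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how far the constraint tightening of componentwise Hölder predictive control can be reduced by choosing the predictor, its Hölder parameters, and its memory. The plants are noise-free, single-output NARX systems of order $n$ that contract at rate $r<1$ in some unknown fixed norm. For fixed $r$ and large $n$, the worst-case memory threshold is $(\kappa(r)+o(1))n$, where $\kappa(r)=1+2\sum_{j\ge1}r^j/(1+(-r)^j)$. Above it, every such plant has arbitrarily accurate predictors whose total back-off is at most twice the one-step error bound, for every horizon. Below it, there is a bilinear plant for which the tightened constraint set of every predictor loses its interior at a finite horizon. The threshold is also found for any prescribed growth factor of the tube, and for fixed $n\ge2$ as $r\to1$.**

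***Index Terms*—Constraint tightening, fundamental limitations, machine learning, nonlinear systems, predictive control.**

## I. Introduction

Robust model predictive control (MPC) can guarantee constraint satisfaction by propagating a one-step error bound through the continuity constants of the model [1], [2]. This approach suits learning methods such as kinky inference (KI) [3], which supply those constants together with the predictor [4]. Its weakness is that the resulting tube may grow exponentially even when the plant is stable. Tubes built from an incremental Lyapunov function avoid this growth [5], but such a function must then be known.

Manzano, Muñoz de la Peña, Calliess, and Limon [6] introduced *componentwise Hölder kinky inference* (CHoKI), which gives each entry of the regressor its own constant and exponent. In their case study, the constants and the memory horizons are selected to make the tightened sets large, and the longest admissible prediction horizon rises from 2 to 8. This raises the question of how much such a selection can achieve.

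It is known that redundant lags can improve bounds based on absolute values of coefficients. The idea appears in equalized performance [7], network expansions [8], and delay expansions of difference equations [9]. For contracting models, truncation estimates such as [10] give a sufficient memory, but it depends on constants of the particular model and norm. A uniform bound on matrix products in fixed dimension is proven in [11, Th. 2.1]. For a linear recurrence with an $n$-fold pole at $r$, the impulse response peaks at time $\lfloor(n-1)/(1-r)\rfloor$ [12], and the associated weighted approximation problem has the degree threshold $n(1+r)/(1-r)$ [13]. To the best of our knowledge, no sharp memory threshold was known for nonlinear plants.

The main contribution of this article is such a threshold, for single-output plants that contract at rate $r$ in a fixed norm. As the order $n$ grows, the worst-case number of lags needed per unit of order tends to

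$$\kappa(r)=1+2\sum_{j=1}^\infty\frac{r^j}{1+(-r)^j}=\frac{1+r}{1-r}+\frac{2r^2}{1+r^2}+\frac{2r^3}{1-r^3}+\cdots.\tag{1}$$

The lower bound applies to every predictor whose errors are propagated as in [6], whatever its training method or amount of data. The upper bound is attained by CHoKI with noise-free data. Its constants for the past outputs are explicit and do not depend on the plant or its norm.

A second contribution concerns slowly contracting plants of fixed order $n\ge2$. As $r\to1$, their threshold is asymptotic to $\frac{n-1}{1-r}\log\frac1{1-r}$, which exceeds the linear time scales above by an unbounded factor.

*Notation:* The integers from $a$ to $b$ are denoted $\mathbb I_a^b$. Absolute values and inequalities of vectors are componentwise, and $\mathbf e_1$ is the first coordinate vector. The backward difference is $\nabla h_k=h_k-h_{k-1}$. For a holomorphic function $H$, we write $M_H(t)=\max_{|z|=t}|H(z)|$. Throughout, $0<r<1\le\gamma$.

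## II. Memory and Constraint Tightening

### A. Plants, Predictors, and Tubes

Consider the plant

$$y_k=f(x_{k-1},v_{k-1}),\qquad k\ge n,\tag{2}$$

where $x_k=(y_k,\dots,y_{k-n+1})\in\mathbb R^n$ and $v_k=(u_k,\dots,u_{k-n+1})$. The inputs lie in a nonempty compact set $\mathcal U\subset\mathbb R^{n_u}$, the function $f$ is locally Lipschitz, and $y_0,\dots,y_{n-1}$ are arbitrary. The output constraint is scaled to $\mathcal Y=[-1,1]$.

*Definition 1 (Contracting plant):* Let $F(x,v)\in\mathbb R^n$ consist of $f(x,v)$ followed by the first $n-1$ entries of $x$. The plant belongs to $\mathcal C(n,r)$ if some norm on $\mathbb R^n$ satisfies

$$\|F(x,v)-F(x',v)\|\le r\|x-x'\|,\qquad\forall x,x'\in\mathbb R^n,\ v\in\mathcal U^n.\tag{3}$$

The norm may be arbitrarily ill-conditioned.

A *predictor with memory* $m\ge n$ is a function $\hat f$ of the regressor $w=(y_{m-1},\dots,y_0,u_{m-1},\dots,u_0)$. This corresponds to $n_a=n_b=m-1$ in [6]. Let $\mathcal W_m$ be the set of regressors generated by (2) with $y_0,\dots,y_{m-1}\in\mathcal Y$. Each $w\in\mathcal W_m$ determines the next output, denoted $f_m(w)$. A number $\mu>0$ is an *error bound* if $|\hat f-f_m|\le\mu$ on $\mathcal W_m$.

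A *modulus* of $\hat f$ is a nondecreasing, subadditive function $\omega:[0,\infty)^m\to[0,\infty)$ such that $\omega(tc)\ge t\omega(c)$ for $t\in[0,1]$ and

$$|\hat f(\mathbf y,\mathbf u)-\hat f(\mathbf y',\mathbf u)|\le\omega(|\mathbf y-\mathbf y'|)\tag{4}$$

for all $\mathbf y,\mathbf y'\in\mathbb R^m$ and $\mathbf u\in\mathcal U^m$. CHoKI has the modulus $\omega(c)=\sum_j\mathcal L_jc_j^{\mathcal P_j}$, and KI has the modulus $\omega(c)=L\|c\|_2^p$, with exponents in $(0,1]$.

The tube of [6, Lemmas 3 and 4] and its accumulated back-off $b_N$ are given by

$$c_1=\mu,\qquad c_k=\omega(c_{k-1},\dots,c_{k-m})\quad(k\ge2),\qquad b_N=\sum_{k=1}^Nc_k,\tag{5}$$

with $c_k=0$ for $k\le0$. The tightened constraint at step $N$ is $\mathcal Y_N=\{y:|y|\le1-b_N\}$.

*Definition 2 (Sufficient and insufficient memory):* A memory $m\ge n$ is *sufficient* for $(n,r,\gamma)$ if, for every plant in $\mathcal C(n,r)$ and every $\mu>0$, there is a CHoKI predictor with memory $m$, built from finitely many exact samples, that has error bound $\mu$ and satisfies

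$$b_N\le2\mu\gamma^{N-1},\qquad\forall N\ge1.\tag{6}$$

It is *insufficient* if there are a plant in $\mathcal C(n,r)$ and $\tilde\gamma>\gamma$ such that every predictor with memory $m$, with any error bound $\mu$ and any modulus, satisfies

$$b_N\ge\min\{1,\ \mu\tilde\gamma^{\,N-m}\},\qquad\forall N\ge1.\tag{7}$$

The two properties exclude each other, as is seen by taking $N$ large and then $\mu$ small. For $\gamma=1$, the first gives a back-off of at most $2\mu$ at every horizon. The second makes $\mathcal Y_N$ empty or a single point for all large $N$.

### B. Memory Thresholds

The next two theorems are proven in the appendix.

*Theorem 1 (Large order):* There are constants $C$ and $n_0$, depending only on $r/\gamma$, such that the following statements hold for $n\ge n_0$.

1) Every $m\ge\kappa(r/\gamma)\,n+Cn^{1/3}(\log n)^{2/3}$ is sufficient. The Hölder parameters of the past outputs can be taken as $\mathcal L_j=\gamma^j/(2m)$ and $\mathcal P_j=1$.
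2) Every $m$ with $n\le m\le\kappa(r/\gamma)\,n-C\sqrt{n\log n}$ is insufficient. The plant can be taken bilinear, with one input, and contracting in a quadratic norm.

The function $\kappa$ is continuous and increases from $1$ to $\infty$ on $(0,1)$. Theorem 1 can therefore be inverted to give the best growth factor available with a given memory.

*Corollary 1:* Fix $1<\sigma<\kappa(r)$, and let $\gamma_\sigma=r/\kappa^{-1}(\sigma)>1$. For fixed $\gamma$ and all large $n$, the memory $\lfloor\sigma n\rfloor$ is sufficient if $\gamma>\gamma_\sigma$, and insufficient if $1\le\gamma<\gamma_\sigma$.

*Theorem 2 (Fixed order):* Fix $n\ge2$ and $\varepsilon\in(0,1)$, and let $\nu=\log(\gamma/r)$. If $\nu$ is small enough, every $m\ge(n-1+\varepsilon)\nu^{-1}\log(1/\nu)$ is sufficient, and every $m$ with $n\le m\le(n-1-\varepsilon)\nu^{-1}\log(1/\nu)$ is insufficient.

*Remark 1:* The lower bounds persist under any noise model that allows zero noise. The upper bounds use exact data, and their error bound holds on the regressors that the plant can generate. The number of samples and the constants for the past inputs depend on the plant and may be large.

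## III. From Transients to Tubes

This section reduces both thresholds to a question about transients: how late can the difference between two trajectories exceed all its earlier values?

### A. Sufficient Memory

A *difference sequence* is a sequence $\delta_k=y_k-y'_k$, $k\ge0$, where $y$ and $y'$ solve (2) with the same inputs. We set $\delta_k=0$ for $k<0$.

*Lemma 1:* Let $\mathcal L_1,\dots,\mathcal L_m\ge0$. Suppose that every difference sequence of every plant in $\mathcal C(n,r)$ satisfies

$$|\delta_m|\le\sum_{j=1}^m\mathcal L_j|\delta_{m-j}|,\qquad\text{where}\quad\sum_{j=1}^m\mathcal L_j\gamma^{-j}\le\frac12.\tag{8}$$

Then $m$ is sufficient, with these constants and unit exponents.

*Proof:* Let $w,w'\in\mathcal W_m$ come from $(y,u)$ and $(y',u')$. Let $y''$ have the initial values of $y'$ and the inputs $u$. The first $m+1$ outputs are Lipschitz functions of the initial values and inputs on compact sets. Hence, $|y''_k-y'_k|\le C_1\sum_i\|u_i-u'_i\|_1$ for $k\le m$ and some $C_1$. Applying (8) to $y-y''$ gives

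$$|f_m(w)-f_m(w')|\le\mathfrak d(w,w'):=\sum_j\mathcal L_j|y_{m-j}-y'_{m-j}|+C_2\sum_i\|u_i-u'_i\|_1,$$

where $C_2=C_1(1+\sum_j\mathcal L_j)$.

Since $\mathcal W_m$ is bounded, it contains a finite $\mu$-net $\{w_i\}$ for $\mathfrak d$. The CHoKI predictor is the average of the envelopes

$$\min_i\big(f_m(w_i)+\mathfrak d(w,w_i)\big),\qquad\max_i\big(f_m(w_i)-\mathfrak d(w,w_i)\big).$$

On $\mathcal W_m$ they enclose $f_m$ and differ by at most $2\mu$, so $\mu$ is an error bound. Both are 1-Lipschitz for $\mathfrak d$, so $\omega(c)=\sum_j\mathcal L_jc_j$ is a modulus.

Finally, by (5) and (8), the sum $S_N=\sum_{k\le N}\gamma^{1-k}c_k$ satisfies $S_N\le\mu+S_N/2$. Since $b_N\le\gamma^{N-1}S_N$, (6) follows. ■

The next lemma eliminates the unknown norm. The prediction residual of a fixed linear model is bounded, at all times, in terms of its first $n$ values.

*Lemma 2:* Scale the norm in (3) so that $\|\mathbf e_1\|=1$. There is a companion matrix $A$, with first row $(a_1,\dots,a_n)$ and $\|A\|\le r$, with the following property. For any difference sequence, let $\xi_k=(\delta_k,\dots,\delta_{k-n+1})$ and $g_k=\delta_k-\sum_{j=1}^na_j\delta_{k-j}$. Then

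$$\|\xi_k\|\le\sum_{j=0}^{n-1}r^{k-j}|g_j|\quad(k\ge0),\qquad|g_k|\le2\sum_{j=0}^{n-1}r^{k-j}|g_j|\quad(k\ge n).\tag{9}$$

*Proof:* Fix $v$. By Rademacher's theorem, $F(\cdot,v)$ is differentiable at some point. Its Jacobian $A$ there is a companion matrix, and $\|A\|\le r$ by (3).

For all $k\ge0$ we have $\xi_k=A\xi_{k-1}+g_k\mathbf e_1$, with $\xi_{-1}=0$. This gives the first bound for $k<n$. For $k\ge n$, (3) gives $\|\xi_k\|\le r\|\xi_{k-1}\|$. This extends the first bound, and it also yields $|g_k|=\|\xi_k-A\xi_{k-1}\|\le2r\|\xi_{k-1}\|$. ■

Lemma 2 leads to two nonasymptotic tests, both proven in the appendix. For $0<\rho<1$ and $0<\tau<\log(1/\rho)$, define $\Psi(\rho,\tau)=\tau+\Psi_o+\Psi_e$, where

$$\Psi_o=\sum_{j=1,3,\dots}\log\frac{1-\rho^je^{-\tau}}{1-\rho^je^{\tau}},\qquad\Psi_e=\sum_{j=2,4,\dots}\log\frac{1+\rho^je^{\tau}}{1+\rho^je^{-\tau}}.\tag{10}$$

*Lemma 3:* Suppose that $\rho=(1+1/n)r/\gamma<1$. If some $\tau\in(0,\log(1/\rho))$ satisfies

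$$\eta:=\frac{3n^2}{1-e^{-\tau}}\,e^{n\Psi(\rho,\tau)-m\tau}\le\frac1{2m+1},\tag{11}$$

then (8) holds with $\mathcal L_j=\gamma^j/(2m)$.

*Lemma 4:* The memory $m\ge n$ is sufficient if

$$2n\,4^n\binom{m+n-1}{n-1}(r/\gamma)^{m-n+1}\le1.\tag{12}$$

Lemma 4 rests on a uniform product bound of the type studied in [11], and no priority is claimed for that bound. It is not used for Theorem 1.

### B. Insufficient Memory

A trajectory has a *$\gamma$-record at time $T$* if

$$|y_{T-j}|<\gamma^{-j}|y_T|,\qquad\forall j\in\mathbb I_1^T.\tag{13}$$

On any interval $\mathbb I_0^{T_1}$, the first maximizer of $\gamma^{-k}|y_k|$ is such a time.

*Lemma 5:* Suppose that a plant in $\mathcal C(n,r)$ is linear in $x$ and has a trajectory with a $\gamma$-record at time $T$. Then every $m\in\mathbb I_n^T$ is insufficient.

*Proof:* Scale the trajectory so that $y_T=1$. Choose $\tilde\gamma>\gamma$ for which (13) still holds, and put $\chi=(\tilde\gamma^{-1},\dots,\tilde\gamma^{-m})$.

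Both $y$ and $-y$ are trajectories in $\mathcal Y$, with the same inputs. Their windows preceding time $T$ belong to $\mathcal W_m$ and have next outputs $1$ and $-1$. Therefore, $2-2\mu\le\omega(2\chi)\le2\omega(\chi)$, that is, $\omega(\chi)\ge1-\mu$.

We prove (7) by induction. For $N\le m$ it follows from $b_N\ge\mu$. For $N>m$, let $t=\min\{1,\mu\tilde\gamma^{N-m}\}$. The induction hypothesis gives $(b_{N-1},\dots,b_{N-m})\ge t\chi$. Summing (5) and using subadditivity,

$$b_N\ge\mu+\omega(b_{N-1},\dots,b_{N-m})\ge\mu+t\,\omega(\chi)\ge\mu+t(1-\mu)\ge t.\qquad■$$

Late records are produced by the following bilinear plant. Given integers $d,\ell\ge1$ with $d+\ell=n$, and numbers $0<r_0\le r_1<r$, set

$$s_k:=\sum_{i=0}^d\binom di(-r_0)^iy_{k-i},\qquad s_k=r_1^\ell\,u_{k-1}\,s_{k-\ell}\quad(k\ge n),\tag{14}$$

with $\mathcal U=[-1,1]$. Solving the second equation for $y_k$ gives a plant of the form (2) that is linear in $x$.

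*Lemma 6:* The plant (14) satisfies (3) in a quadratic norm. Moreover, $y_k=r_0^kh_k$, $k\in\mathbb I_0^{T_1}$, is one of its trajectories whenever the real sequence $h$ satisfies

$$|\nabla^dh_k|\le(r_1/r_0)^\ell\,|\nabla^dh_{k-\ell}|,\qquad\forall k\in\mathbb I_n^{T_1}.\tag{15}$$

*Proof:* Since $r_0\ne0$, the vectors

$$p_k=(s_k,r_1s_{k-1},\dots,r_1^{\ell-1}s_{k-\ell+1}),\qquad q_k=(y_k,\dots,y_{k-d+1})$$

are linear coordinates for $x_k$. They satisfy $\|p_{k+1}\|_2\le r_1\|p_k\|_2$ and $q_{k+1}=Jq_k+s_{k+1}\mathbf e_1$, where $J$ has spectral radius $r_0$.

Choose $r_2\in(r_1,r)$ and a quadratic norm $\|\cdot\|_J$ in which $J$ has norm at most $r_2$. Put $\|x\|^2=\|p\|_2^2+\epsilon^2\|q\|_J^2$. Since $|s_{k+1}|\le\|x_k\|$, we obtain $\|x_{k+1}\|\le(r_2+\epsilon\|\mathbf e_1\|_J)\|x_k\|$. By linearity, (3) holds for small $\epsilon>0$.

For the second claim, $s_k=r_0^k\nabla^dh_k$. Thus, (15) allows each $u_{k-1}$ in (14) to be chosen in $[-1,1]$. ■

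*Example 1:* Let $\ell=1$, $d=n-1$, and $r_0=r_1$. For an even $K\ge n$, define

$$\sum_{k\ge0}h_kz^k=\frac{2^{-d}}{1+z}+\frac{2z^{K+1}}{(1-z^2)(1-z)^d}.$$

Then $\nabla^dh_k=(-1)^k$ for $d\le k\le K$, and $\nabla^dh_k=1$ for $k>K$, so (15) holds. The coefficients of $(1-z)^{-d}$ are nondecreasing, which gives

$$|h_k|=2^{-d}\quad(k\le K),\qquad h_{K+1+t}\ge\binom{t+d}{d}-2^{-d}\quad(t\ge0).\tag{16}$$

In this example, the input first holds the signal $s$ at the highest frequency, where it is barely visible in the output. It then moves the signal to zero frequency, where it is strongly amplified. The sharp constant requires a gradual frequency sweep, which is constructed in the appendix.

*Lemma 7:* There are $C$ and $n_0$, depending only on $r/\gamma$, such that for every $n\ge n_0$ some plant (14) has a $\gamma$-record at a time $T\ge\kappa(r/\gamma)n-C\sqrt{n\log n}$.

## IV. Case Study

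Consider (14) with $d=3$, $\ell=1$, and $r_0=r_1=0.98$. This fourth-order plant belongs to $\mathcal C(4,r)$ for every $r>0.98$. The figures below are evaluations of the preceding formulas with $\gamma=1$.

With the natural memory $m=4$, the smallest componentwise Lipschitz constants of the plant in its past outputs are $\mathcal L_j=\binom4j0.98^j$. The resulting tube has the asymptotic growth factor $0.98/(2^{1/4}-1)\approx5.18$ per step.

A much longer memory still does not help enough. Take $K=600$ and $t=147$ in Example 1. Then $|y_k|\le0.125$ for $k\le600$, whereas

$$y_{748}\ge0.98^{748}\left(\binom{150}3-\frac18\right)>0.15.$$

There is thus a record after time 600. By Lemma 5, for every predictor with $4\le m\le600$, the set $\mathcal Y_N$ has empty interior for all large $N$, however accurate the predictor is.

On the other hand, (12) holds for $m=1400$ and $r$ sufficiently close to $0.98$. With that memory, CHoKI achieves $b_N\le2\mu$ for every horizon and any prescribed $\mu>0$.

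For large orders, the following table compares the required number of lags per unit of order with the ratio from [13], which is the first term of (1).

| $r$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|
| $(1+r)/(1-r)$ | $3$ | $19$ | $199$ |
| $\kappa(r)$, rounded | $3.93$ | $40.5$ | $654$ |

## Appendix

Both halves of Theorem 1 use the same products, which come from the classical method of images for an annulus. For $0<\rho<1$ and $|\lambda|\le1$, let

$$V_\lambda(z)=\prod_{j\ge1}\frac{1-\bar\lambda\rho^{2j}/z}{1-\lambda\rho^{2j}z},\qquad W_\lambda(z)=\frac{V_\lambda(z)}{1-\lambda z}=\prod_{j\ge1}\frac{1-\bar\lambda\rho^{2j}/z}{1-\lambda\rho^{2j-2}z}.\tag{17}$$

The function $V_\lambda$ is holomorphic and has no zeros in $\rho^2<|z|<\rho^{-2}$. Moreover,

$$|V_\lambda|=1\ \text{ on }|z|=1,\qquad|W_\lambda|=1\ \text{ on }|z|=\rho,\tag{18}$$

because on these circles each numerator is the conjugate of its denominator.

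*Proof of Lemma 3:* Assume that $\delta\not\equiv0$. Put $\tilde r=(1+1/n)r$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A/\tilde r$, with $A$ as in Lemma 2. By (9), the functions

$$Y(z)=\sum_{k\ge0}\delta_k(z/\tilde r)^k,\qquad G(z)=\sum_{k\ge0}g_k(z/\tilde r)^k=Y(z)\prod_{i=1}^n(1-\lambda_iz)$$

are holomorphic in $|z|<1+1/n$. Write $G_k=g_k\tilde r^{-k}$. Summing the second bound in (9), and then using Cauchy's estimate, gives

$$M_G(1)\le\sum_{k\ge0}|G_k|\le(2n+1)\sum_{j<n}|G_j|\le3n^2e^{n\tau}M_G(e^{-\tau}).\tag{19}$$

For $0\le b<a<1$, the map $\zeta\mapsto(1-a\zeta)/(1-b\zeta)$ sends the closed unit disc onto the disc with diameter $[\frac{1-a}{1-b},\frac{1+a}{1+b}]$. Its modulus therefore lies between these endpoints. Apply this to each factor in (17), with $\zeta=\lambda z/|z|$, after conjugating the numerator. The result is

$$M_{V_\lambda}(e^{-\tau})\le e^{\Psi_e},\qquad M_{W_\lambda}(\rho e^\tau)\le e^{\Psi_o}.\tag{20}$$

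Now define

$$H=\frac{G}{\prod_iV_{\lambda_i}}=\frac{Y}{\prod_iW_{\lambda_i}},$$

which is holomorphic near $\rho\le|z|\le1$. By Hadamard's three-circles theorem, $\log M_H(t)$ is convex in $\log t$. Together with (18), this gives

$$M_H(\rho e^\tau)M_H(e^{-\tau})\le M_H(\rho)M_H(1)=M_Y(\rho)M_G(1).$$

By (20), it follows that

$$M_Y(\rho e^\tau)M_G(e^{-\tau})\le e^{n(\Psi_o+\Psi_e)}M_Y(\rho)M_G(1).$$

Inserting (19) and dividing by $M_G(e^{-\tau})>0$, we obtain

$$M_Y(\rho e^\tau)\le3n^2e^{n\Psi(\rho,\tau)}M_Y(\rho).\tag{21}$$

Let $S=\sum_{k\ge0}\gamma^{-k}|\delta_k|$, which is finite and at least $M_Y(\rho)$. Cauchy's estimate gives $\gamma^{-k}|\delta_k|\le e^{-k\tau}M_Y(\rho e^\tau)$. By (21), the terms of $S$ with $k\ge m$ sum to at most $\eta S$. Hence,

$$\gamma^{-m}|\delta_m|\le\frac\eta{1-\eta}\sum_{k<m}\gamma^{-k}|\delta_k|\le\frac1{2m}\sum_{k<m}\gamma^{-k}|\delta_k|,$$

which is (8). ■

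*Proof of Lemma 4:* Use the notation of Lemma 2. Give complex row vectors the norm $\|\phi\|_*=\max\{|\phi x|:x\in\mathbb R^n,\ \|x\|\le1\}$, so that $\|\phi A\|_*\le r\|\phi\|_*$. Identify $\phi$ with the polynomial $\sum_i\phi_iz^{n-i}$. If $\psi$ has degree at most $n-2$, then $\psi A$ corresponds to $z\psi$.

By the Hahn–Banach theorem, there is a monic $\phi$ of degree $n-1$ with $\|\phi\|_*=1$. Suppose that $\phi=(z-\lambda)\psi$ with $|\lambda|>r$. Then $\|\phi\|_*\ge(|\lambda|-r)\|\psi\|_*$, so replacing the root $\lambda$ by $r\lambda/|\lambda|$ at most doubles the norm. Repeating this step gives a monic $\phi$ with $\|\phi\|_*\le2^{n-1}$, whose roots $\lambda'_i$ have modulus at most $r$.

Put $S=\sum_{j<n}r^{-j}|g_j|$. Since $|a_j|\le\binom njr^j$, we have $S\le2^n\sum_{j<n}r^{-j}|\delta_j|$. By (9), $|\phi\xi_k|\le2^{n-1}Sr^k$. Thus, the series

$$\sum_k\delta_kz^k=\frac{\sum_k(\phi\xi_k)z^k}{\prod_{i=1}^{n-1}(1-\lambda'_iz)}$$

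is dominated coefficientwise by $2^{n-1}S(1-rz)^{-n}$. It follows that

$$|\delta_m|\le4^n\binom{m+n-1}{n-1}\sum_{j<n}r^{m-j}|\delta_j|.$$

Under (12), this has the form (8), and Lemma 1 applies. ■

*Lemma 8 (Fourier coefficients of a frequency sweep):* Let $\varphi$ be a real, $2\pi$-periodic $C^2$ function with $\varphi(0)=0$ and $|\varphi''|\le B$, where $B\ge1$. For an integer $d\ge1$, let $Q=\lceil19\sqrt{Bd}\rceil$. Then $e^{\mathrm id\varphi}$ has a Fourier coefficient of modulus at least $1/(4Q)$ at an index within $Q$ of $d\varphi'(0)$.

*Proof:* Let $k_0$ be an integer nearest to $d\varphi'(0)$. For $|\theta|\le(Bd)^{-1/2}$, we have $|d\varphi(\theta)-k_0\theta|\le1$, so the cosine of this quantity exceeds $1/2$.

The Fejér kernel $\sum_{|k|<Q}(1-|k|/Q)e^{\mathrm ik\theta}$ is nonnegative, has mean one, and is at most $\pi^2/(Q\theta^2)$ on $[-\pi,\pi]$. Its normalized mass outside the above interval is at most $\pi\sqrt{Bd}/Q\le1/6$.

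The mean of the kernel times $e^{\mathrm i(d\varphi(\theta)-k_0\theta)}$ therefore has real part at least $\frac12\cdot\frac56-\frac16=\frac14$. This mean is a combination of the Fourier coefficients with indices $k_0+k$, $|k|<Q$, whose weights are nonnegative and sum to $Q$. ■

*Proof of Lemma 7:* All implicit constants depend only on $r/\gamma$, and $n$ is large. Set

$$\epsilon=\sqrt{\frac{\log n}n},\quad r_1=re^{-\epsilon},\quad r_0=re^{-2\epsilon},\quad\rho=\frac r\gamma e^{-3\epsilon},\quad\ell=\Big\lceil\frac{5\log n}\epsilon\Big\rceil,\quad d=n-\ell.$$

Then $(r_1/r_0)^\ell\ge n^5$ and $r_0/\gamma=\rho e^\epsilon$.

First, we construct the sweep. Take $\lambda=1$ in (17), and expand in Laurent series

$$W_1(z)^d=\sum_{k\in\mathbb Z}\alpha_kz^k,\qquad V_1(z)^d=\sum_{k\in\mathbb Z}\beta_kz^k.$$

These converge in $0<|z|<1$ and $0<|z|<\rho^{-2}$, respectively, and have real coefficients. By (17) and (18),

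$$\beta_k=\nabla^d\alpha_k,\qquad|\alpha_k|\le\rho^{-k},\qquad|\beta_k|\le1.\tag{22}$$

Taking logarithms of the factors gives $W_1(\rho e^{\mathrm i\theta})=e^{\mathrm i\varphi_o(\theta)}$ and $V_1(-e^{\mathrm i\theta})=e^{\mathrm i\varphi_e(\theta)}$, where

$$\varphi_o(\theta)=2\sum_{j=1,3,\dots}\sum_{k\ge1}\frac{\rho^{jk}}k\sin k\theta,\qquad\varphi_e(\theta)=2\sum_{j=2,4,\dots}\sum_{k\ge1}\frac{(-\rho^j)^k}k\sin k\theta.$$

Their second derivatives are bounded uniformly for $\rho\le r/\gamma$. Summing the geometric series shows that

$$1+\varphi'_o(0)-\varphi'_e(0)=\kappa(\rho).$$

By Lemma 8, there are integers $p=d\varphi'_o(0)+O(\sqrt n)$ and $q=d\varphi'_e(0)+O(\sqrt n)$ such that

$$\rho^p|\alpha_p|\ge1/n,\qquad|\beta_q|\ge1/n.\tag{23}$$

Put $T_1=d+p-q$. Since $\kappa$ is smooth,

$$T_1=\kappa(\rho)d+O(\sqrt n)=\kappa(r/\gamma)n+O(\sqrt{n\log n}).\tag{24}$$

In particular, $n\le T_1<n^2-2$.

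Next, we combine shifts of the sweep so that (15) holds. Let $\zeta_0,\dots,\zeta_{T_1}$ be independent and uniform on $[-1,1]$, and define

$$h_k=\sum_{t=0}^{T_1}\zeta_t\,\alpha_{k-t+q-d},\qquad\text{so that}\qquad\nabla^dh_k=\sum_{t=0}^{T_1}\zeta_t\,\beta_{k-t+q-d}.$$

For every outcome, (22) gives

$$|h_k|\le\frac{\rho^{d-q-k}}{1-\rho},\qquad|\nabla^dh_k|\le n^2.\tag{25}$$

For $k\in\mathbb I_d^{T_1}$, the coefficient of $\zeta_{k-d}$ in $\nabla^dh_k$ is $\beta_q$. The coefficient of $\zeta_0$ in $h_{T_1}$ is $\alpha_p$. Conditioning on the other variables shows that each of the events

$$|\nabla^dh_k|<n^{-2}|\beta_q|\quad(k\in\mathbb I_d^{T_1}),\qquad|h_{T_1}|<n^{-2}|\alpha_p|$$

has probability at most $n^{-2}$. There are fewer than $n^2$ of them, so some outcome avoids them all. For that outcome, (23) gives

$$|\nabla^dh_k|\ge n^{-3}\quad(k\in\mathbb I_d^{T_1}),\qquad|h_{T_1}|\ge n^{-3}\rho^{d-q-T_1}.\tag{26}$$

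Since $(r_1/r_0)^\ell\ge n^5$, inequalities (25) and (26) imply (15).

Finally, we locate the record. By Lemma 6 and linearity, $y_k=\rho^{q-d}r_0^kh_k$, $k\in\mathbb I_0^{T_1}$, is a trajectory. It satisfies

$$\gamma^{-k}|y_k|\le\frac{e^{\epsilon k}}{1-\rho},\qquad\gamma^{-T_1}|y_{T_1}|\ge n^{-3}e^{\epsilon T_1}.$$

The first maximizer $T$ of $\gamma^{-k}|y_k|$ on $\mathbb I_0^{T_1}$ therefore satisfies

$$T\ge T_1-\frac1\epsilon\log\frac{n^3}{1-\rho}=T_1-O(\sqrt{n\log n}).$$

Together with (24), this proves the lemma. ■

*Proof of Theorem 1:* Part 2) follows from Lemmas 5, 6, and 7.

For part 1), take $\rho=(1+1/n)r/\gamma$ and $\tau=(n^{-1}\log n)^{1/3}$. The function $\Psi$ is odd in $\tau$, and its derivative at $\tau=0$ is $\kappa(\rho)$. Its third derivative is uniformly bounded while $\rho e^{|\tau|}$ stays away from 1. Hence,

$$n\Psi(\rho,\tau)=n\kappa(\rho)\tau+O(n\tau^3)=n\kappa(r/\gamma)\tau+O(\log n).$$

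At $m=\kappa(r/\gamma)n+Cn^{1/3}(\log n)^{2/3}$, this gives

$$\log\big((2m+1)\eta\big)\le(C_1-C)\log n+\log(1+C),$$

where $C_1$ depends only on $r/\gamma$. Thus, (11) holds for $C=C_1+1$ and large $n$. It also holds for every larger $m$, since $(2m+1)e^{-m\tau}$ decreases for $m\ge1/\tau$. Lemmas 3 and 1 complete the proof. ■

*Proof of Theorem 2:* At $m=\lceil(n-1+\varepsilon)\nu^{-1}\log(1/\nu)\rceil$, the left side of (12) is $O(\nu^\varepsilon\log^{n-1}(1/\nu))$, which tends to zero. The ratio of its values at $m+1$ and $m$ is $e^{-\nu}(m+n)/(m+1)$, which is at most 1 for $m\ge(n-1)/\nu$. Sufficiency follows from Lemma 4.

For insufficiency, use Example 1 with $r_0=r_1=re^{-\nu^2}$. Let $K$ be the least even integer not smaller than $(d-\varepsilon)\nu^{-1}\log(1/\nu)$, and let $t=\lceil1/\nu\rceil$. By (16), $\gamma^{-k}|y_k|\le2^{-d}$ for $k\le K$. At $k=K+1+t$, for small $\nu$,

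$$\gamma^{-k}y_k\ge e^{-(\nu+\nu^2)k}\left(\frac{\nu^{-d}}{d!}-1\right)\ge c\,\nu^{-\varepsilon},$$

where $c>0$ does not depend on $\nu$. For small $\nu$ there is therefore a $\gamma$-record after time $K$, and Lemma 5 applies. ■
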